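# Understanding Experience Replay in Deep Reinforcement Learning: When Is a Mini-Batch Independent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of deep Q-learning often treat a mini-batch from the replay memory as an independent sample, although the memory was written by an agent that was learning from it. This paper determines when that is legitimate. Draw $k$ out of $n$ stored episodes of a Markov decision process with horizon $H$ and $A$ actions. We prove that, for every state space and every learner, the mini-batch is within total variation distance $\mathcal O(k\sqrt{H\log A/n})$ of $k$ fresh episodes generated iid by the average of the agent's past policies. A mini-batch of any size can be turned into such a sample by replacing an expected fraction $\mathcal O(\sqrt{kH\log A/n})$ of its episodes. Both bounds are tight in all four parameters for $\epsilon$-greedy learners. Hence replay guarantees approximate independence for $k\ll\sqrt{n/(H\log A)}$, and not beyond. At a constant mini-batch ratio, independence fails even for least-squares value iteration on three states. The upper bounds follow from a finite de Finetti theorem for adapted sequences, in which the directing measure is the average conditional law instead of the empirical measure. It needs neither stationarity nor mixing.

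## 1 Introduction

Experience replay [1] is a basic component of deep reinforcement learning (RL), and in particular of the deep Q-network (DQN) [2]. The agent stores its observations and trains on random mini-batches of them. The usual explanation for its success is that random sampling removes the dependence in the data, so that training resembles supervised learning.

In theory, this explanation has become an assumption [3, 4, 5]. Our starting point is the work of Liu, Viano and Cevher [5] on value iteration with neural networks and $\epsilon$-greedy exploration. After $n$ episodes, their algorithm fits a network to $k=\lceil\varrho n\rceil$ stored episodes, where $\varrho\in(0,1)$ is the *mini-batch ratio*. The analysis takes these episodes to be independent, though not identically distributed, and measures the temporal difference error under the *averaged measure* of their laws.

The resulting regret bounds scale as $1/\sqrt\varrho$. They record the cost of discarding data, while the benefit is assumed at every $\varrho<1$. Yet the benefit must depend on $\varrho$. An action taken in a late episode depends on the transition noise of early episodes, and a large mini-batch contains both. This raises the question:

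*How small must the mini-batch be for replay to deliver independence, and what is left when it is larger?*

We answer both parts up to universal constants. Measure the distance from the law of the mini-batch to the nearest mixture of laws of independent episodes of the same Markov decision process (MDP). In the worst case over MDPs and $\epsilon$-greedy learners,

$$
\text{total variation}\asymp\min\Big\{1,\;k\sqrt{\tfrac{H\log A}{n}}\Big\},\qquad
\text{fraction of episodes to replace}\asymp\min\Big\{1,\;\sqrt{\tfrac{kH\log A}{n}}\Big\}.
\tag{1}
$$

### 1.1 Technical challenges and contributions

For $k\ll\sqrt n$, a mini-batch is trivially close to an iid sample from the *empirical* measure of the memory. This is not what an RL analysis needs. Under the empirical measure, a state-action pair seen once has a deterministic successor, so the regression function is not the Bellman backup. The comparison must be with episodes that follow the true transition kernel.

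We replace the sampled episodes by fresh ones, one at a time. An episode carries at most $H\log A$ nats about its past, and we deduce that one replacement costs $\mathcal O(kH\log A/n)$ in relative entropy. Summing by Pinsker's inequality only reaches $k\ll n^{1/3}$. To reach $\sqrt n$, we use the fact that the replaced episode is hidden among the fresh ones. The difficulty is that the fresh episodes are only conditionally independent, and their common law depends on the episode being hidden.

Our results are as follows. (*i*) Theorem 1 proves the upper bounds in (1) for general adapted sequences. It also allows the mini-batch to be observed together with a network trained on the whole memory. (*ii*) Theorem 2 proves the matching lower bounds, even against independent episodes with different laws. (*iii*) Proposition 1 shows that the independence assumption of [5] fails for the algorithm of [5], at every fixed $\varrho$ and $\epsilon$. (*iv*) Corollary 1 turns any guarantee for batch RL on iid exploratory episodes into a regret bound under replay.

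### 1.2 Related work

**Theory of experience replay:** Di Castro Shashua, Mannor and Di Castro [6] compute the autocorrelation of replayed averages of a stationary input. Halgryn et al. [7] replace independence by $\tau$-mixing in the analysis of DQN. The data of a learning agent need not have either property, since one early observation can change all later policies. Specific estimators can be analysed on adaptive data directly [8, 9]. Our result concerns the law of the mini-batch, so it applies to every estimator.

**Finite de Finetti theorems and subsampling:** Diaconis and Freedman [10] give the bound $k(k-1)/(2n)$ with the empirical measure as the directing measure. Information-theoretic versions [11, 12] use predictive laws given part of the shuffled sequence. Neither choice need respect the transition kernel.

The closest result is due to Blanc and Valiant [13], following [14]. They consider an adversary who sees $n$ iid points and has $D$ possible replacements for each. They show that a $k$-subsample makes this adversary equivalent to an oblivious one, up to error $\eta$, with $n=\mathcal O(k^4\log^2D/\eta^4)$. Their adversary is stronger than ours because it sees the future. Applied to the random seed of an episode, their theorem would also let the oblivious adversary see transition noise before acting. For sequential data we preserve the kernel and obtain the optimal order $k^2\log D/\eta^2$, with $D=A^H$.

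**Proof techniques:** We use tangent sequences [15] and the control of selection bias by mutual information [16]. The gain from hiding one sample among many is familiar from privacy amplification by shuffling [17]. Our version combines a leave-one-out second moment calculation, as in stability theory [18], with the pigeonhole argument of [11, 12]. Proposition 1 rests on the feedback that biases sample means in bandit experiments [19].

## 2 Background and preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $W_{i:j}=(W_i,\dots,W_j)$. The symbols $\gtrsim$ and $\asymp$ hide universal constants, and $\Phi$ is the standard normal distribution function. All sample spaces are standard Borel. We denote relative entropy by $\mathrm{KL}$, mutual information by $I$, and total variation by $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For laws of $k$-tuples, $\bar d(P,Q)$ is the infimum over couplings of the expected fraction of coordinates that differ.

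### 2.1 Episodic Markov decision processes

An MDP has a state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H$, kernels $\mathbb P_h$, and deterministic rewards $r_h\in[0,1]$. An episode is $Z=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Policies may be randomized and may depend on the history within the episode.

The initial state of episode $t$ is independent of the past. Its law may depend on $t$, so any fixed sequence of initial states is allowed. If $\pi^t$ is executed in episode $t$, then

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big].$$

### 2.2 Independent designs

**Definition 1.** A law of one episode is *admissible* if, for every $h$, the conditional law of $s_{h+1}$ given $(s_1,a_1,\dots,s_h,a_h)$ is $\mathbb P_h(\cdot|s_h,a_h)$. The class $\mathcal I_k$ of *independent designs* consists of all mixtures of products of $k$ admissible laws.

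Mixtures are unavoidable. A learner may use its first episode to choose one of two policies forever, and then two replayed episodes remain dependent however large $n$ is. Mixtures are also harmless, because a bound on an expectation that holds for every product holds for their mixtures.

## 3 Algorithm: $\epsilon$-greedy learning with experience replay

We consider the loop of [5] with a general fitting routine $\mathfrak A$, which maps a batch of episodes to a policy.

> **Algorithm 1.** Input: $\mathfrak A$, $\epsilon$, batch sizes $k_t\le t$, and an initial policy $\hat\pi^1$. For $t=1,\dots,T$:
> 1. Run episode $t$. At each step, take a uniform action with probability $\epsilon$, and follow $\hat\pi^t$ otherwise.
> 2. Store the episode $Z_t$.
> 3. Draw $k_t$ stored episodes uniformly without replacement, and apply $\mathfrak A$ to them to obtain $\hat\pi^{t+1}$.

**Value iteration:** In [5], $k_t=\lceil\varrho t\rceil$ and $\mathfrak A$ is least-squares value iteration. Starting from $Q_{H+1}=0$, it fits $Q_h$ within a network class to the targets $r_h+\max_aQ_{h+1}(s_{h+1},a)$, and returns the greedy policy. More generally, an *$\epsilon$-greedy learner* acts as in Step 1 but may choose $\hat\pi^t$ from the past in any way.

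**Averaged measure:** Let $\mathcal F_{t-1}$ contain everything that precedes episode $t$, including the learner's earlier random choices. Define

$$
\mu_t=\mathrm{Law}(Z_t\mid\mathcal F_{t-1}),\qquad \bar\mu=\frac1n\sum_{t=1}^n\mu_t .
\tag{2}
$$

This is the analogue of the averaged measure of [5], taken over the whole memory. It is random, and it is admissible because admissible laws form a convex set.

**Replayed and fresh samples:** Let $\tau=(\tau_1,\dots,\tau_k)$ be uniformly random distinct indices in $[n]$, independent of $\mathcal F_n$. The mini-batch is $Z_\tau=(Z_{\tau_1},\dots,Z_{\tau_k})$. Given $\mathcal F_n$ and $\tau$, let $W_0,W_1,\dots$ be iid with law $\bar\mu$. Each $W_i$ is a fresh rerun of a uniformly chosen past episode, with the same policy and initial law. In particular, $\mathrm{Law}(W_{1:k})\in\mathcal I_k$.

## 4 Main results

### 4.1 Independence below the square-root threshold

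The definitions of $\bar\mu$, $Z_\tau$ and $W_i$ make sense for any sequence $Z_1,\dots,Z_n$ adapted to any filtration $(\mathcal F_t)_{t=0}^n$. We work at this level of generality, under one assumption.

**Assumption 1.** For some $\Lambda\ge1/2$, we have $\frac1n\sum_{t=1}^nI(Z_t;\mathcal F_{t-1})\le\Lambda$.

**Remark:** In an MDP this holds for every learner, with $\Lambda=H\log A$. Indeed, $I(Z_t;\mathcal F_{t-1})\le\mathbb E\,\mathrm{KL}(\mu_t\|\lambda)$ for every fixed law $\lambda$. If $\lambda$ is the law of episode $t$ under uniform actions, then $\mathrm d\mu_t/\mathrm d\lambda\le A^H$.

We also allow a discrete $\mathcal F_n$-measurable variable $\Theta$, such as the stored weights of a target network. A constant $\Theta$ corresponds to $\beta=0$ below.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\Theta$ has entropy at most $\beta$. For $1\le k\le n$, put*

$$\delta=\sqrt{(k\Lambda+\beta)/n}.$$

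*(a) For every measurable $F$ with values in $[0,1]$,*

$$
\Big|\sqrt{\mathbb EF(\Theta,Z_\tau)}-\sqrt{\mathbb EF(\Theta,W_{1:k})}\Big|\le25\sqrt k\,\delta .
\tag{3}
$$

*In particular, the laws of $(\Theta,Z_\tau)$ and $(\Theta,W_{1:k})$ are within $50\sqrt k\,\delta$ in total variation.*

*(b) These two laws have a coupling in which $\Theta$ agrees and the expected fraction of differing samples is at most $2\delta$.*

**Remark:**

*i*) Inequality (3) also transfers small failure probabilities. For $\beta=0$, it gives

$$
\mathbb EF(Z_\tau)\le2\,\mathbb EF(W_{1:k})+1250\,k^2\Lambda/n .
\tag{4}
$$

*ii*) Since $\mathcal F_0$ is arbitrary, the theorem covers a memory that keeps only the last $n$ episodes. It also covers uniform sampling of $k$ single transitions. Except with probability at most $k^2/n$, that procedure selects one uniform step from each of $k$ distinct episodes.

*iii*) For a direct comparison with [13], consider malicious noise on a finite set $\mathcal Z$. Here $\mu_t=(1-\gamma)P+\gamma E_t$, where the adversary chooses $E_t$ from the past. Then $\bar\mu$ is a Huber contamination of $P$, and convexity gives $I(Z_t;\mathcal F_{t-1})\le\gamma\log|\mathcal Z|$. So $n=\mathcal O(k^2(1+\gamma\log|\mathcal Z|)/\eta^2)$ points reduce malicious noise to oblivious contamination, with error $\eta$.

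### 4.2 Dependence above the threshold

**Theorem 2.** *There are universal constants $c>0$ and $k_0$ with the following property. Let $H\ge1$, $A\ge2$, $\epsilon\in[0,1/2]$ and $k_0\le k\le n$, and put $\Lambda=H\log A$. There are an MDP and an $\epsilon$-greedy learner such that, for every $Q\in\mathcal I_k$,*

$$
\mathrm{TV}(\mathrm{Law}(Z_\tau),Q)\ge c\min\{1,k\sqrt{\Lambda/n}\},\qquad
\bar d(\mathrm{Law}(Z_\tau),Q)\ge c\min\{1,\sqrt{k\Lambda/n}\}.
$$

*If $k\to\infty$ and $k^2\Lambda/n\to\infty$, the total variation distance to $\mathcal I_k$ tends to one.*

**Remark:** Theorems 1 and 2 together give (1). All Bellman backups in this MDP are constant functions, so the Besov and Barron assumptions of [5] do not improve the threshold. The dependence on $\beta$ in Theorem 1 is also optimal; see the end of Appendix C.

The learner in Theorem 2 is built for the purpose. The next result concerns value iteration itself.

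**Proposition 1.** *There is an MDP with three states and $H=A=2$ for which the following holds. Fix $\epsilon,\varrho\in(0,1)$. Run Algorithm 1 with $k_t=\lceil\varrho t\rceil$ and least-squares value iteration, over any class that realizes all $[0,2]$-valued tables on the six state-action pairs. Break ties between actions in a fixed order. Then, for $k=\lceil\varrho n\rceil$,*

$$\liminf_{n\to\infty}\ \inf_{Q\in\mathcal I_k}\mathrm{TV}(\mathrm{Law}(Z_\tau),Q)>0 .$$

This concerns the independence assumption only. It does not say that value iteration has large regret.

### 4.3 From iid guarantees to regret bounds

Suppose that the initial states are iid. Call a policy *$\epsilon$-soft* if it gives every action probability at least $\epsilon/A$ after every history. Let $\mathrm{err}(k)$ be the supremum, over such behavior policies, of $\mathbb E[V_1^\star(s_1)-V_1^{\hat\pi}(s_1)]$. Here $\hat\pi$ is the output of $\mathfrak A$ on $k$ iid episodes of the behavior policy.

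**Corollary 1.** *For every fitting routine $\mathfrak A$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{Regret}(T)\le H+\epsilon H^2T+\sum_{t=1}^{T-1}\Big(2\,\mathrm{err}(k_t)+1250\,H^2\log A\;\frac{k_t^2}{t}\Big).
$$

**Remark:** If $\mathrm{err}(k)\to0$, $k_t\to\infty$ and $k_t=o(\sqrt t)$, the expected average regret is at most $\epsilon H^2+o(1)$. The routine may use gradient descent, early stopping or cross-validation, and no complexity bound on its function class is required. A direct analysis of a particular routine can give a better rate.

## 5 Discussion on replay guidelines in deep RL

**Batch size and memory size:** To guarantee a fixed level of independence, doubling the batch requires four times the memory. The dimension of the state space plays no role. This is a scaling law; our constants are too large to certify the numerical settings of DQN.

**Width and depth:** If the network is refitted from scratch, its architecture does not enter Theorem 1. If a previously trained network is used together with the batch, it enters through the additional condition $k\beta\ll n$. For Besov smoothness $\alpha$ in dimension $d$, the networks of [5] have $\widetilde{\mathcal O}(n^{d/(2\alpha+d)})$ nonzero weights when $T\asymp n$. With polylogarithmically many bits per weight, $\beta$ is at most of the same order. For $\alpha>d/2$, keeping such a network therefore does not move the square-root threshold.

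**Constant mini-batch ratio:** At ratio $\varrho$, the batch is a conditionally iid sample in which an expected fraction $\mathcal O(\sqrt{\varrho H\log A})$ has been corrupted. Suppose that a statistic changes by at most $L/k$ when one episode is replaced. Its expectation under replay is then within $\mathcal O(L\sqrt{\varrho H\log A})$ of its expectation on fresh episodes. The proof of Theorem 2 shows that this error need not vanish as the memory grows.

## 6 Proof outline

**Hybrid decomposition:** For $0\le j\le k$, let $P_j$ be the law of

$$(\Theta,Z_{\tau_1},\dots,Z_{\tau_j},W_1,\dots,W_{k-j}).$$

Theorem 1 compares $P_k$ with $P_0$. Consecutive hybrids differ in one sample.

**Information bound:** The other samples and $\Theta$ reveal $\mathcal O(k\Lambda+\beta)$ nats about the memory. A potential argument divides this amount among the unsampled times. A random one of them is therefore almost indistinguishable from a fresh draw, with relative entropy $\kappa=\mathcal O(\delta^2)$ (Lemma 1).

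**Hiding the replaced sample:** A symmetric test does not know which of $m=k-j$ positions was replaced. Its advantage is governed by a sum of centered likelihood ratios, one for each position. We bound their covariance by an increment of a bounded increasing sequence, and select a small increment. This improves the advantage from $\sqrt\kappa$ to $\mathcal O(\sqrt{\kappa/m}+\kappa)$ (Lemma 2). Summing over $j$ gives (3).

**Lower bounds:** The learner examines $e^{\Omega(k\Lambda)}$ features of the transition noise in the first half of the run, and picks the one with the largest sum. It then writes the name of that feature into its actions. A mini-batch contains enough actions to recover the name, and can test the feature for bias.

## 7 Conclusion

Uniform replay makes adaptively collected episodes nearly conditionally iid for batches below $\sqrt{n/(H\log A)}$, and this threshold is optimal. Larger batches behave as corrupted samples, with a corruption level that we determine up to constants.

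Our bounds are worst-case over learners and concern one uniformly drawn mini-batch. For least-squares value iteration, we prove failure at a constant ratio but do not locate its own threshold. Prioritized sampling is not covered.

## Appendix

Appendix A proves the two lemmas on replacing one sample. Appendix B proves Theorem 1 and Corollary 1. Appendices C and D prove Theorem 2 and Proposition 1.

## A Proofs on replacing one sample

### A.1 The information bound

**Lemma 1.** *In the setting of Theorem 1, let $0\le j<k$ and $N\ge0$, and put $Y=(\Theta,Z_{\tau_1},\dots,Z_{\tau_j})$. Then*

$$
\mathrm{KL}\big(\mathrm{Law}(Y,Z_{\tau_{j+1}},W_{1:N})\,\big\|\,\mathrm{Law}(Y,W_0,W_{1:N})\big)\le\frac{(j+N)\Lambda+\beta+j}{n-j}.
$$

*Proof.* Put $\lambda_t=\mathrm{Law}(Z_t)$, $\bar\lambda=\frac1n\sum_t\lambda_t$, and $\iota_t=I(Z_t;\mathcal F_{t-1})=\mathbb E\,\mathrm{KL}(\mu_t\|\lambda_t)$. Joint convexity gives $\mathbb E\,\mathrm{KL}(\bar\mu\|\bar\lambda)\le\Lambda$.

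Fix $\tau_1,\dots,\tau_j$, and let $J$ be the set of their values. For $0\le t\le n$, define

$$
U_t=\big(\Theta,W_{1:N},(Z_i)_{i\in J,\,i>t}\big),\qquad
\nu_t=\mathrm{Law}(\Theta)\otimes\bar\lambda^{\otimes N}\otimes\bigotimes_{i\in J,\,i>t}\lambda_i,
$$

and the potential $\Psi_t=\mathbb E\,\mathrm{KL}(\mathrm{Law}(U_t|\mathcal F_t)\|\nu_t)\ge0$. Given $\mathcal F_n$, the variable $\Theta$ is determined and $W_{1:N}$ has law $\bar\mu^{\otimes N}$. Hence $\Psi_n\le\beta+N\Lambda$.

If $t\notin J$, then $U_t=U_{t-1}$ and $\nu_t=\nu_{t-1}$. The chain rule gives

$$
\Psi_t=\Psi_{t-1}+I(U_t;\mathcal F_t\mid\mathcal F_{t-1})\ge\Psi_{t-1}+I(U_t;Z_t\mid\mathcal F_{t-1}).
$$

If $t\in J$, then $U_{t-1}$ consists of $Z_t$ and $U_t$. The chain rule and convexity give

$$
\Psi_{t-1}=\iota_t+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U_t|\mathcal F_{t-1},Z_t)\,\|\,\nu_t\big)\le\iota_t+\Psi_t .
$$

By backward induction all the potentials are finite. Summing over $t$ yields

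$$
\sum_{t\notin J}I(U_t;Z_t\mid\mathcal F_{t-1})\le\beta+N\Lambda+\sum_{t\in J}\iota_t .
\tag{5}
$$

Given all the variables introduced so far, draw $Z_t'$ from $\mu_t$. Conditionally on $\mathcal F_{t-1}$, it is independent of $U_t$ and has the same law as $Z_t$. So the $t$-th term on the left of (5) is the expected relative entropy between the conditional laws of $(U_t,Z_t)$ and $(U_t,Z_t')$.

For $t\notin J$, the coordinates of $Y$ that are absent from $U_t$ are $\mathcal F_{t-1}$-measurable. By data processing, the $t$-th term is at least

$$
\mathrm{KL}\big(\mathrm{Law}(Y,Z_t,W_{1:N})\,\|\,\mathrm{Law}(Y,Z_t',W_{1:N})\big).
$$

Now average over $t=\tau_{j+1}$ and over $\tau_1,\dots,\tau_j$. Let $P$, $P'$ and $Q$ be the laws of $(Y,\,\cdot\,,W_{1:N})$ with middle entry $Z_{\tau_{j+1}}$, $Z'_{\tau_{j+1}}$ and $W_0$, respectively. Since $\mathbb E\sum_{t\in J}\iota_t\le j\Lambda$, convexity gives

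$$\mathrm{KL}(P\|P')\le\frac{(j+N)\Lambda+\beta}{n-j}.$$

Finally, $\frac1{n-j}\sum_{t\notin J}\mu_t\le\frac n{n-j}\bar\mu$, so $P'\le\frac n{n-j}Q$ as measures. Therefore

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|P')+\log\frac n{n-j}\le \mathrm{KL}(P\|P')+\frac j{n-j}.\qquad\blacksquare$$

### A.2 Hiding among conditionally iid samples

**Lemma 2.** *Let $(Y,Z)$ be measurable with respect to a $\sigma$-field $\mathcal G$, and let $W_0,W_1,\dots$ be conditionally iid given $\mathcal G$. Let $m\ge1$ and $N=2m-1$, and suppose that*

$$\mathrm{KL}\big(\mathrm{Law}(Y,Z,W_{1:N})\,\|\,\mathrm{Law}(Y,W_0,W_{1:N})\big)\le\kappa<\infty .$$

*Let $F(y;w_1,\dots,w_m)\in[0,1]$ be symmetric in $w_1,\dots,w_m$, and put $p=\mathbb EF(Y;W_{0:m-1})$. Then*

$$
\big|\mathbb EF(Y;Z,W_{1:m-1})-p\big|\le\sqrt{18\kappa p/m}+\tfrac32\kappa .
$$

*Proof.* Write $F$ for $F(Y;W_{0:m-1})$, and let $\mathcal H=\sigma(Y,W_{1:N})$. Let $L=L(Y,W_0,W_{1:N})$ be the likelihood ratio of the two laws in the hypothesis. Both laws are invariant under permutations of $W_{1:N}$, so we may take $L$ symmetric in these variables. They have the same $(Y,W_{1:N})$-marginal, so $\mathbb E[L|\mathcal H]=1$. The quantity to be bounded is $|\mathbb E[F(L-1)]|$.

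**Truncation:** Let $\varphi(x)=x\log x-x+1$, so that $\mathbb E\varphi(L)\le\kappa$. The standard inequality $\varphi(x)\ge3(x-1)^2/(2x+4)$ gives $\varphi(x)\ge\frac38(x-1)^2$ on $[0,2]$. For $x\ge2$, convexity gives $\varphi(x)\ge\frac38+(x-2)\log2$.

Write $L-1=g+e$, where $g=\min\{L,2\}-1$ and $e=(L-2)_+$. The two inequalities imply $\mathbb Eg^2\le3\kappa$ and $\mathbb Ee\le\frac32\kappa$. Put $f=g-\mathbb E[g|\mathcal H]$. Then

$$
L-1=f+e-\mathbb E[e|\mathcal H],\qquad\mathbb E[f|\mathcal H]=0,\qquad\mathbb Ef^2\le3\kappa .
$$

Both $\mathbb E[Fe]$ and $\mathbb E[F\,\mathbb E[e|\mathcal H]]$ lie in $[0,\frac32\kappa]$. It remains to prove $|\mathbb E[Ff]|\le\sqrt{18\kappa p/m}$.

**Choice of a level:** For $0\le r\le N$, define

$$f_r(Y,W_0;W_{1:r})=\mathbb E[f\mid Y,W_{0:r}],\qquad\chi_r=\mathbb Ef_r^2 .$$

Each $f_r$ is symmetric in its last $r$ arguments and has conditional mean zero given $(Y,W_{1:r})$. The sequence $(f_r)$ is a martingale, so $\chi_r$ is nondecreasing and at most $3\kappa$. We can therefore fix $r\in\{m,\dots,2m-1\}$ such that

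$$\chi_r-\chi_{r-1}\le3\kappa/m .$$

**Symmetrization:** For $0\le i\le r$, let $W_{-i}$ be $W_{0:r}$ with $W_i$ removed, and put $\xi_i=f_r(Y,W_i;W_{-i})$. Exchangeability gives $\mathbb E[\xi_i|Y,W_{-i}]=0$. For $i\ge m$, the variable $F$ does not involve $W_i$, so $\mathbb E[F\xi_i]=0$. For $i<m$, symmetry of $F$ gives $\mathbb E[F\xi_i]=\mathbb E[F\xi_0]=\mathbb E[Ff]$. Hence

$$
m\,\mathbb E[Ff]=\mathbb E\Big[F\sum_{i=0}^r\xi_i\Big].
\tag{6}
$$

**Covariance:** Let $B=(Y,W_{2:r})$. For $i\in\{0,1\}$, put

$$\bar\xi_i=\mathbb E[\xi_i\mid B,W_i]=f_{r-1}(Y,W_i;W_{2:r}).$$

Since $\mathbb E[\xi_0|B,W_1]=0$, we have $\mathbb E[\xi_0\bar\xi_1]=0$. Likewise, $\mathbb E[\bar\xi_0\xi_1]=0$. Given $\mathcal G$ and $B$, the variables $\bar\xi_0$ and $\bar\xi_1$ are iid, so $\mathbb E[\bar\xi_0\bar\xi_1]\ge0$. By Cauchy–Schwarz,

$$
\mathbb E[\xi_0\xi_1]=\mathbb E[(\xi_0-\bar\xi_0)(\xi_1-\bar\xi_1)]-\mathbb E[\bar\xi_0\bar\xi_1]\le\mathbb E(\xi_0-\bar\xi_0)^2=\chi_r-\chi_{r-1}.
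$$

The $\xi_i$ are exchangeable and $r+1\le2m$, so

$$
\mathbb E\Big(\sum_{i=0}^r\xi_i\Big)^2\le2m\cdot3\kappa+4m^2\cdot\frac{3\kappa}m=18m\kappa .
$$

Apply Cauchy–Schwarz to (6) and use $\mathbb EF^2\le p$. $\blacksquare$

## B Proofs of the upper bounds

*Proof of Theorem 1.* If $k>n/2$, then $\delta>1/2$ and both claims are trivial. Assume that $k\le n/2$. For $j<k$, we then have $n-j\ge n/2$ and $j\le2k\Lambda$.

(a) Both laws are invariant under permutations of the $k$ samples, so we may assume that $F$ is symmetric in them. Let $p_j$ be the mean of $F$ under the hybrid $P_j$ of Section 6, and put $p_*=\max_jp_j$.

Fix $j<k$, and set $m=k-j$ and $N=2m-1$. Since $j+N\le2k$, the bound of Lemma 1 is at most $2(4k\Lambda+\beta)/n\le8\delta^2$. Apply Lemma 2 with $\mathcal G=\mathcal F_n\vee\sigma(\tau)$, $Z=Z_{\tau_{j+1}}$ and $\kappa=8\delta^2$. This gives

$$|p_{j+1}-p_j|\le12\delta\sqrt{\frac{p_*}{k-j}}+12\delta^2 .$$

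Put $\Delta=\sqrt k\,\delta$. Since $\sum_{m=1}^km^{-1/2}\le2\sqrt k$, every $i$ satisfies

$$p_*-p_i\le24\Delta\sqrt{p_*}+12\Delta^2.$$

Suppose that $x=\sqrt{p_*}-\sqrt{p_i}$ is positive. Then $x\le\sqrt{p_*}$ and $x\sqrt{p_*}\le p_*-p_i$. Thus $x\le24\Delta+12\Delta^2/x$, which forces $x\le25\Delta$. All the numbers $\sqrt{p_i}$ therefore lie in an interval of length $25\Delta$, and (3) follows. The total variation bound follows from $|p_k-p_0|\le2|\sqrt{p_k}-\sqrt{p_0}|$.

(b) Lemma 1 with $N=k-j-1$ gives $\mathrm{KL}(P_{j+1}\|P_j)\le6\delta^2$. By Pinsker's inequality, $\mathrm{TV}(P_{j+1},P_j)\le\sqrt3\,\delta$.

These two laws have the same marginal once sample $j+1$ is deleted. Couple the other coordinates identically, and couple sample $j+1$ maximally given them. The results differ only in that sample, with probability at most $\sqrt3\,\delta$. Gluing the $k$ couplings gives at most $\sqrt3\,k\delta$ differences in expectation. $\blacksquare$

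*Proof of Corollary 1.* The first episode costs at most $H$. In any episode, an exploratory step occurs with probability at most $\epsilon H$, so exploration costs at most $\epsilon H^2$.

The measure $\bar\mu$ is the episode law of an $\epsilon$-soft policy. Indeed, its conditional action probabilities are convex combinations of those of the executed policies. Let $F$ map a batch to the expected suboptimality of the output of $\mathfrak A$, divided by $H$. Conditioning on $\bar\mu$ gives $\mathbb EF(W_{1:k_t})\le\mathrm{err}(k_t)/H$. Apply (4) with $n=t$ and $\Lambda=H\log A$, multiply by $H$, and sum over $t<T$. $\blacksquare$

## C Proof of the lower bounds

*Proof of Theorem 2.* In this proof, $o(1)$ refers to $k\to\infty$, uniformly in $H,A,n,\epsilon$. We take $k_0$ large enough for the estimates below.

The relative entropy between Bernoulli laws with means $1/A+1/48$ and $1/A$ is positive for each $A$. Its ratio to $\log A$ tends to $1/48$. It is therefore at least $c_1\log A$ for a universal $c_1>0$. Put $M=\lceil e^{c_1k\Lambda/2}\rceil$.

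**The MDP and the learner:** A state is a pair $(u,y)\in\mathcal A^M\times\mathbb R^M$. Every state is drawn independently of the past, with $u$ uniform and $y$ an independent standard Gaussian vector. All rewards are zero. Let $y_t$ be the Gaussian part of the final state $s_{H+1}$ of episode $t$.

In the first $n_0=\lfloor n/2\rfloor$ episodes, the greedy action is a fixed one. The learner then computes

$$\theta^*=\arg\max_{\theta\in[M]}\sum_{t\le n_0}y_t[\theta].$$

From then on, its greedy action at $(u,y)$ is $u[\theta^*]$.

**The statistics:** Given $k$ episodes, let $N_\theta$ count those of their $kH$ steps at which the action equals the coordinate $u[\theta]$ of the current state. Define

$$
w_\theta=\min\Big\{1,\ \frac{24}{kH}\big(N_\theta-\max_{\theta'\ne\theta}N_{\theta'}\big)_+\Big\}.
$$

At most one weight is nonzero. Let $\mathbf y[\theta]\in\mathbb R^k$ collect the $\theta$-th Gaussian coordinates of the $k$ final states. For an odd, coordinatewise nondecreasing $\psi:\mathbb R^k\to[-1,1]$, put

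$$F_\psi=\sum_\theta w_\theta\,\psi(\mathbf y[\theta])\in[-1,1].$$

Under any $Q\in\mathcal I_k$, the vectors $\mathbf y[\theta]$ are standard Gaussian and independent of the weights. Hence $\mathbb E_QF_\psi=0$.

**Recovering $\theta^*$:** Now consider the replayed batch. Let $\ell$ be the number of its episodes with index above $n_0$. Call $\tau$ *balanced* if $k/3\le\ell\le2k/3$. The mean of $\ell$ is within $1/2$ of $k/2$ and its variance is at most $k/4$. So $\tau$ is balanced with probability $1-o(1)$.

Condition on $\tau$ and $y_1,\dots,y_n$. The counts $N_\theta$ are then independent, and $N_\theta\sim\mathrm{Bin}(kH,1/A)$ for $\theta\ne\theta^*$. The count $N_{\theta^*}$ is a sum of $kH$ independent Bernoulli variables. Of these, $\ell H$ have mean $1-\epsilon+\epsilon/A\ge1/A+1/4$, and the others have mean $1/A$.

Let $p$ be the conditional mean of $w_{\theta^*}$, and let $q$ be that of any other weight. Both depend only on $\ell$. Each weight is nondecreasing in its own count and nonincreasing in the others. Comparison with the case of identically distributed counts therefore gives $p\ge q$.

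For balanced $\tau$, the mean of $N_{\theta^*}$ is at least $kH(1/A+1/12)$. The Hoeffding and Chernoff bounds give

$$
\Pr\Big(\frac{N_{\theta^*}}{kH}<\frac1A+\frac1{16}\Big)\le e^{-2kH/48^2},\qquad
\Pr\Big(\max_{\theta\ne\theta^*}\frac{N_\theta}{kH}>\frac1A+\frac1{48}\Big)\le(M-1)e^{-c_1k\Lambda}.
$$

Both bounds are $o(1)$. Thus $w_{\theta^*}=1$ with conditional probability $1-o(1)$, and $p-q\ge1/2$ for balanced $\tau$.

For each fixed $\theta$, we have $\mathbb E[\psi(\mathbf y[\theta])|\tau]=0$. Subtracting $q$ times the sum of these identities gives, for every $\tau$,

$$
\mathbb E[F_\psi\mid\tau]=(p-q)\,\mathbb E[\psi(\mathbf y[\theta^*])\mid\tau].
\tag{7}
$$

**The selection bias:** Let $g_\theta=n_0^{-1/2}\sum_{t\le n_0}y_t[\theta]$. These are iid standard normal variables. Let $\bar g$ be their average and put $G=\max_\theta g_\theta-\bar g\ge0$.

The variable $G$ is independent of $\bar g$. The residuals $y_t[\theta]-g_\theta/\sqrt{n_0}$ for $t\le n_0$, and the vectors $y_t$ for $t>n_0$, are independent of $(g_\theta)_\theta$. Consequently,

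$$
y_t[\theta^*]=\zeta_t+\frac{G}{\sqrt{n_0}}\mathbf 1\{t\le n_0\},
\tag{8}
$$

where $\zeta$ is a centered Gaussian vector independent of $G$. Its covariance is $\mathrm{Id}-(1-1/M)vv^\top/n_0\preceq\mathrm{Id}$, where $v$ is the indicator vector of $[n_0]$. Also, $G\ge\sqrt{\log M}$ with probability $1-o(1)$.

By (8) and the properties of $\psi$, the right side of (7) is nonnegative for every $\tau$. For lower bounds we may therefore keep only balanced $\tau$.

**Total variation:** Take $\psi(x)=\mathrm{sign}(\sum_jx_j)$. For balanced $\tau$, the sum of the coordinates of $\mathbf y[\theta^*]$ is a centered Gaussian of variance at most $k$, plus an independent shift of at least $kG/(3\sqrt n)$. Hence

$$
\mathbb EF_\psi\gtrsim2\Phi\Big(\tfrac13\sqrt{k\log M/n}\Big)-1\gtrsim\min\{1,k\sqrt{\Lambda/n}\}.
$$

The total variation distance to $Q$ is at least $\frac12\mathbb EF_\psi$.

For the last assertion of the theorem, fix $x>0$. Consider the event that some $\theta$ has $w_\theta>0$ and that the coordinates of $\mathbf y[\theta]$ sum to more than $x\sqrt k$. Under any $Q\in\mathcal I_k$, its probability is at most $1-\Phi(x)$. Under replay, (8) shows that its probability tends to one when $k\to\infty$ and $k^2\Lambda/n\to\infty$. Now let $x\to\infty$.

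**Fraction of replaced episodes:** Take $\psi(x)=\frac1k\sum_j\mathrm{sign}(x_j)$. For balanced $\tau$, at least $k/3$ coordinates are shifted in (8). Hence

$$
\mathbb EF_\psi\gtrsim2\Phi\big(\sqrt{\log M/n}\big)-1\gtrsim\min\{1,\sqrt{k\Lambda/n}\}.
$$

Replacing one episode changes each $N_\theta$ by at most $H$, each $w_\theta$ by at most $48/k$, and each $\psi(\mathbf y[\theta])$ by at most $2/k$. At most two weights are nonzero before or after the replacement. So $F_\psi$ changes by at most $98/k$. It follows that $\bar d(\mathrm{Law}(Z_\tau),Q)\ge\mathbb EF_\psi/98$. $\blacksquare$

**Remark:** For $\beta\ge\log2$ and $k\ge k_0$, take $M=\lfloor e^\beta\rfloor$ and $\Theta=\theta^*$, and use the statistic $\psi(\mathbf y[\Theta])$. It has mean zero on fresh episodes. There is a universal $c'>0$ with $\Pr(G\ge c'\sqrt{\log M})\ge c'$ for all $M\ge2$. So (8) gives lower bounds of order $\min\{1,\sqrt{k\beta/n}\}$ and $\min\{1,\sqrt{\beta/n}\}$ for the two distances in Theorem 1.

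## D Proof of dependence under value iteration

We use the following consequence of Hájek's theorem [20]. Consider sums of uniform samples drawn without replacement from finite populations in $[-1,1]$. If the variance of the sum tends to infinity, the distribution function of the standardized sum converges uniformly to $\Phi$.

*Proof of Proposition 1.* The states are $0$, $\frac12$ and $1$, and the initial state is $\frac12$. At step 1 the reward is zero. From any state, the *safe* action leads to $\frac12$, and the *risky* action leads to $0$ or $1$ with equal probability. At step 2 the reward equals the state and the state does not change.

Let $\sigma_t=1$ if episode $t$ starts with the risky action, and $\sigma_t=-1$ otherwise. Put $v_t=2s_2^t-1$ and $X_t=\sum_{i\le t}v_i$. The increments $v_t\in\{0,\pm1\}$ are conditionally symmetric, and each is nonzero with conditional probability at least $\epsilon/2$. Hence

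$$\epsilon t/2\le\mathbb EX_t^2\le t,\qquad\mathbb EX_t^4\le3t^2.$$

The Paley–Zygmund inequality gives

$$\Pr(X_t^2\ge\epsilon t/4)\ge\epsilon^2/48 .\tag{9}$$

**The next action is correlated with past noise:** Let $\gamma_t\in\{\pm1\}$ be the greedy first action fitted after episode $t$. Let $X_t'$ be the sum of the $v_i$ over the mini-batch used for that fit.

There are eight reachable triples of step, state and action. Each occurs in each episode with conditional probability at least $\epsilon^2/8$. The mini-batch therefore contains all of them with probability $1-o(1)$ as $t\to\infty$. In that case $Q_2$ is exact and $Q_1$ consists of sample means. Thus $\gamma_t=\mathrm{sign}(X_t')$ whenever $X_t'\neq0$.

With probability $1-o(1)$, the population $v_1,\dots,v_t$ has variance at least $\epsilon/4$. Given such a population, $X_t'$ has mean $(k_t/t)X_t$. Its variance lies between $c_2t$ and $t$ for large $t$, where $c_2=c_2(\epsilon,\varrho)>0$. Hájek's theorem applies uniformly over these populations, and it also shows that $X_t'=0$ has probability $o(1)$.

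By Cauchy–Schwarz, events of probability $o(1)$ contribute $o(\sqrt t)$ to $\mathbb E|X_t|$. We conclude that

$$
\mathbb E[\gamma_tX_t]\ge\mathbb E\Big[|X_t|\Big(2\Phi\big(\varrho|X_t|/\sqrt t\big)-1\Big)\Big]-o(\sqrt t).
$$

By (9), there is $c_3=c_3(\epsilon,\varrho)>0$ such that, for all large $t$,

$$\mathbb E[\sigma_{t+1}X_t]=(1-\epsilon)\,\mathbb E[\gamma_tX_t]\ge c_3\sqrt t .\tag{10}$$

**The mini-batch detects the correlation:** For a batch of $k$ episodes, define

$$U=k^{-3/2}\Big(\sum_j\sigma_j\Big)\Big(\sum_jv_j\Big),$$

where both sums run over the batch. Under any $Q\in\mathcal I_k$, the $v_j$ are independent and centered given the first actions. Hence $\mathbb E_QU=0$ and $\mathbb E_QU^2\le1$.

Under $P=\mathrm{Law}(Z_\tau)$, we also have $\mathbb E_PU^2\le1$, because $\tau$ is independent of the martingale differences $v_t$. Moreover, $\mathbb E[\sigma_tv_i]=0$ for $i\ge t$. By (10), for all large $n$,

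$$
\mathbb E_PU=k^{-3/2}\,\frac{k(k-1)}{n(n-1)}\sum_{t=1}^{n-1}\mathbb E[\sigma_{t+1}X_t]\ge c_4(\epsilon,\varrho)>0 .
$$

Cauchy–Schwarz with respect to the measure $|P-Q|$ now gives

$$c_4^2\le(\mathbb E_PU^2+\mathbb E_QU^2)\cdot2\,\mathrm{TV}(P,Q)\le4\,\mathrm{TV}(P,Q),$$

uniformly over $Q\in\mathcal I_k$. $\blacksquare$
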